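# Causal Discovery over Clusters with Fewer Samples than Variables: Optimal Rates for Well-Conditioned Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters infers relationships among groups of variables from conditional independences between whole groups. Clustering is meant to lower the effective dimension, yet the standard block test needs at least as many samples as there are variables in the clusters it examines. We determine how many samples are needed for Gaussian systems with a fixed number $n\ge3$ of clusters of $b$ variables each and covariance eigenvalues in a known interval $[1,\kappa]$. Latent confounding is arbitrary and no sparsity is assumed. The task is to tell every cluster-level independence from every dependence of at least $\varepsilon$ nats per variable. With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, order $b^{1-1/k}+1/\varepsilon$ samples are sufficient when $\varepsilon\ge C\rho^{2k}/k$ and necessary when $\varepsilon\le c\rho^{2k}/k$, uniformly in $b$, $k$ and $\varepsilon\le1$. Hence $o(b)$ samples suffice exactly when $\varepsilon=b^{-o(1)}$. For each fixed $\varepsilon$ outside a sequence of thresholds tending to zero, the sample complexity is $\Theta(b^{1-2/L})$ for an integer $L\ge2$.

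## 1 Introduction

Constraint-based causal discovery reads an equivalence class of causal diagrams off the conditional independences of a distribution [20]. When measurements come in large groups, such as the voxels of a brain region or the genes of a pathway, the relationships of interest are those between groups. Cluster DAGs represent such relationships [2], although the independences among clusters need not be those of any DAG [18, 21]. Anand, Ribeiro, Tian, Hripcsak and Bareinboim developed equivalence classes for this setting, along with the algorithms CLOC for Markovian systems [3] and LC-CLOC for systems with latent confounding [4].

One stated aim of this program is to make discovery feasible in high dimensions. Its guarantees, however, assume an independence oracle. The experiments of [4] implement the oracle with Wilks' $\Lambda$, which degenerates when a query involves more variables than there are samples. This leaves open whether clustering reduces the *statistical* dimension of the problem, and by how much. We answer that question for well-conditioned Gaussian systems.

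Prior work gives high-dimensional guarantees for PC and FCI when the variable-level graph is sparse and its dependences are individually strong [13, 7], and relates optimal structure learning to optimal independence testing [10]. Lower bounds are known for marginal independence between vectors [19]. The closest results are due to Kong and Valiant. They estimate the $j$th spectral moment of a $d$-dimensional covariance from $O_j(d^{1-2/j})$ samples, with a lower bound derived from [17], and deduce that spectra can be estimated from $o(d)$ samples [14]. Their estimator can be applied to log-determinants, so *some* sublinear upper bound for fixed $\varepsilon$ follows from their work. For a scalar response, they estimate unexplained variance from roughly $d^{1-1/\log(1/\varepsilon)}$ samples and prove a lower bound of that form for fixed $\varepsilon$ [15]. Those lower bounds concern estimation. They do not cover tests whose null hypothesis is an exact independence, which can be much easier. The exponents $1-2/L$ also appear as phase transitions of Wishart matrices [6], and moment matching has recently given strong lower bounds for quantum spectra [8].

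To see where the difficulty comes from, take $k\ge2$ and consider two diagrams in which every $Z_i$ and $Z_i'$ belongs to one cluster $\mathbf Z$:

$$
\begin{aligned}
G_0:&\quad X\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_{k-1},&&Z_1'\leftrightarrow\cdots\leftrightarrow Z_{k-1}'\leftrightarrow Y,\\
G_1:&\quad X\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_{k-1}\leftrightarrow Y,&&Z_1'\leftrightarrow\cdots\leftrightarrow Z_{k-1}'.
\end{aligned}
$$

In the terminology of [4], the triplet $\langle\mathbf X,\mathbf Z,\mathbf Y\rangle$ has a never-connecting arc in $G_0$ and a conditionally-connecting arc in $G_1$. Yet no closed walk shorter than $2k$ distinguishes the diagrams. When the coordinates within clusters are unknown, we show that closed walks of length $L$ become visible only at sample size $b^{1-2/L}$. Resolving this arc therefore costs order $b^{1-1/k}$ samples.

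**Summary of Contributions.** For Gaussian clusters with known spectral bounds, we contribute the following:

1. In Section 2, we bound the total variation distance between two cluster models, observed in unknown coordinates, by the differences of their closed-walk counts (Theorem 2.3).
2. In Section 3, we give a test that can replace Wilks' $\Lambda$ in cluster discovery. For a fixed dependence strength, its sample size is sublinear in the cluster size (Theorem 3.2), also when some clusters are singletons (Theorem 3.3).
3. In Section 4, we prove for equal cluster sizes that this test is optimal up to constant factors in the sample size and in $\varepsilon$ (Theorem 4.1). We then show that the exact exponent is a step function of $\varepsilon$ (Theorem 4.3).

### 1.1 Preliminaries

**Notation.** There are $n\ge3$ clusters $\mathbf C_1,\dots,\mathbf C_n$, each with $b$ variables unless stated otherwise. We observe $m$ independent samples from $N(0,\Sigma)$, where $I\preceq\Sigma\preceq\kappa I$ and $\kappa>1$ is known. An unknown mean can be removed by differencing pairs of samples. Put

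$$v=\frac{\kappa+1}2,\qquad\theta=\frac{\kappa-1}{\kappa+1},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that }\theta=\frac{2\rho}{1+\rho^2}.$$

We write $P_i$ for the coordinate projection onto $\mathbf C_i$ and $\Sigma_{\mathbf B}$ for a principal submatrix. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Positive constants $c,C$ may change between occurrences.

**Queries.** A *query* consists of distinct clusters $\mathbf X,\mathbf Y$ and a union $\mathbf Z$ of other clusters. Its conditional mutual information is

$$\mathcal I(\Sigma)=\tfrac12\big[\log\det\Sigma_{\mathbf{XZ}}+\log\det\Sigma_{\mathbf{YZ}}-\log\det\Sigma_{\mathbf Z}-\log\det\Sigma_{\mathbf{XYZ}}\big].\tag{1}$$

This is $-\frac12\log\Lambda$ for the population value of Wilks' $\Lambda$, and it vanishes exactly when $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. For Gaussians, the answers to these queries determine all independences between sets of clusters. Two clusters are *adjacent* if no set of other clusters separates them. A partition is *admissible* if it induces no directed cycle among clusters.

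**Sample complexity.** A procedure is *$\varepsilon$-accurate* if, for every $\Sigma$ as above, with probability at least $2/3$ it simultaneously labels all queries with $\mathcal I=0$ independent and all queries with $\mathcal I\ge\varepsilon b$ dependent. Let $m^*$ be the least positive sample size for which such a procedure exists.

A distribution is *$\varepsilon$-separated* if no query has $0<\mathcal I<\varepsilon b$. On such a distribution, an $\varepsilon$-accurate procedure recovers all cluster-level independences, and hence the cluster Markov equivalence class. Any algorithm that uses the data only through queries, including LC-CLOC, then returns its oracle output.

## 2 Walk Moments: What a Small Sample Reveals about Clusters

Cluster-level independences are unchanged when each cluster is rotated separately. In this section we describe what a sample reveals about properties with this invariance.

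**Definition 2.1 (Walk Moments).** *Let $A=\Sigma/v-I$. The walk moment of a word $w=(w_1,\dots,w_j)$ of cluster labels is*

$$W_w(\Sigma)=\operatorname{tr}(P_{w_1}AP_{w_2}A\cdots P_{w_j}A).$$

This is the total weight of the closed walks over variables that visit the clusters in the order $w$. Walk moments are invariant under rotations within clusters and add over independent subsystems. They can be estimated by the cycle-counting idea of [17, 14].

**Lemma 2.2.** *Let the clusters have sizes at most $b$. Let $w$ have length $\ell$, and let $b_w$ be the size of its smallest cluster. Let $S_1,\dots,S_\ell$ be the second-moment matrices of independent batches of $s$ samples. Replacing the $i$th factor $A$ in $W_w$ by $S_i/v-I$ gives an unbiased estimate with variance at most $C_{\kappa,\ell}\,b_w\sum_{j=1}^{\ell}b^{j-1}s^{-j}$.*

For $L\ge2$, order $b^{1-2/L}$ samples thus estimate every $W_w/b$ with $|w|\le L$ to constant accuracy. The next theorem is a converse that applies to all procedures.

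Let $K_i$ be the $m\times m$ Gram matrix of the samples restricted to $\mathbf C_i$. Suppose each cluster is rotated by an independent uniform orthogonal matrix, the same one for all samples. The conditional law of the data given $(K_1,\dots,K_n)$ then does not depend on $\Sigma$. The total variation distance between two randomly rotated models therefore equals the distance between the laws of their Gram matrices.

**Theorem 2.3 (Comparison Inequality).** *Let $\Gamma,\Gamma'$ be covariance matrices over $n$ clusters of $r$ variables each, with spectra in $[1,\kappa]$, and let*

$$\Delta_j=\max_{|w|=j}|W_w(\Gamma)-W_w(\Gamma')|.$$

*Pad every cluster with $d$ independent $N(0,v)$ variables, and let $Q,Q'$ be the resulting laws of the Gram matrices of $m$ samples. There are $c,C>0$, depending only on $n$ and $\kappa$, such that if $r\le cd$ and $C\sqrt{m/d}\le t\le1$, then*

$$\operatorname{TV}(Q,Q')\le C\sum_{j\ge1}(nt)^j\Delta_j+Ce^{-cdt^2}.$$

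Both models may be easy to distinguish from pure noise, so a second-moment comparison with noise cannot prove this bound. Our proof divides the Laplace transform of $Q'$ by that of $Q$, which cancels what the models share. It then realizes the quotient as a reweighting of the padding variables.

**Lemma 2.4.** *For $k\ge1$ and $i=0,1$, let $\Gamma_i=v(I+\frac\theta2M_i)$, where $M_i$ is the adjacency matrix of the diagram $G_i$ of Section 1. For $k=1$, take $G_0$ to have no edge and $G_1$ to be $X\leftrightarrow Y$. Both spectra lie in $(1,\kappa)$, and all walk moments of length less than $2k$ agree. For the query $(\mathbf X,\mathbf Y,\mathbf Z)$,*

$$\mathcal I(\Gamma_0)=0,\qquad\mathcal I(\Gamma_1)\ge\tfrac12(1-\rho^2)^2\rho^{2k}.$$

Clusters of size $b$ have room for order $b/k$ copies of these diagrams. A dependence of order $\rho^{2k}/k$ per variable can therefore be hidden from all walks shorter than $2k$. The next section shows that a substantially stronger dependence cannot be hidden.

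## 3 An Algorithm for Testing Cluster Independences with Few Samples

We replace the logarithm in (1) by a polynomial and estimate the result without bias. This strategy is standard in functional estimation [16, 22], and Chebyshev expansions of log-determinants appear in [11]. To obtain constants that are uniform in the degree, we also average over all orders of the batches.

**Definition 3.1 (Polynomial Wilks Statistic).** *Let $T_j$ be the $j$th Chebyshev polynomial, and define*

$$q_L(\lambda)=\log\frac v{1+\rho^2}-2\sum_{j=1}^L\frac{(-\rho)^j}{j}\,T_j\!\Big(\frac{\lambda-v}{\theta v}\Big).$$

*Let $f_L(\Sigma)$ be (1) with each $\log\det\Sigma_{\mathbf B}$ replaced by $\operatorname{tr}q_L(\Sigma_{\mathbf B})$. Given second-moment matrices $S_1,\dots,S_L$ from independent batches of equal size, obtain $\widehat{\mathcal I}$ from $f_L$ by replacing each $\operatorname{tr}\Sigma_{\mathbf B}^j$ with the average of $\operatorname{tr}\big((S_{i_1})_{\mathbf B}\cdots(S_{i_j})_{\mathbf B}\big)$ over distinct indices $i_1,\dots,i_j$.*

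---

**Algorithm 1** Answering Cluster-Level Queries

**Input:** Samples, partition, $\kappa$, $\varepsilon$, degree $L$
**Output:** An answer to each query posed by the discovery algorithm

1. Divide the samples into $\Theta(n)$ groups, and each group into $L$ equal batches.
2. For a query $(\mathbf X,\mathbf Y,\mathbf Z)$, compute $\widehat{\mathcal I}$ in every group.
3. Report dependence if and only if the median exceeds $\frac\varepsilon2\min(|\mathbf X|,|\mathbf Y|)$.

---

**Theorem 3.2 (Upper Bound).** *For all integers $b,k\ge1$ and all $\varepsilon$ with*

$$\frac{8n}{1-\rho}\cdot\frac{\rho^{2k}}k\le\varepsilon\le1,$$

*Algorithm 1 with a suitable $L\le2k$ is $\varepsilon$-accurate using $C_\kappa\,n^2\big(b^{1-1/k}+1/\varepsilon\big)$ samples. For fixed $\kappa$, each query takes time polynomial in $n$, $b$ and $1/\varepsilon$.*

**Example 1.** Take three clusters and $\kappa=4$, so that $\rho=1/3$. By Lemma B.1, the bias of $\widehat{\mathcal I}$ is below $0.01b$ for $L=4$ and below $0.001b$ for $L=6$. By Lemma B.2, dependences of $0.04$ nats per variable are then detected from $O(\sqrt b)$ samples, and dependences of $0.004$ from $O(b^{2/3})$ samples.

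The orientation rules of LC-CLOC start from singleton clusters, so we also treat unequal sizes.

**Theorem 3.3 (Unequal Cluster Sizes).** *Fix $n,\kappa,k$ and $\varepsilon\ge20\rho^{2k}/(1-\rho)$, and let the clusters have arbitrary sizes between $1$ and $b$. With $L=2k$ and $O(b^{1-1/(2k)})$ samples, Algorithm 1 is correct with probability at least $2/3$ on all queries with $\mathcal I=0$ or $\mathcal I\ge\varepsilon\min(|\mathbf X|,|\mathbf Y|)$.*

**Remark 3.4.** The proofs of Theorems 3.2 and 3.3 use Gaussianity only through the bound $\operatorname{Var}(x^\top Mx)\le\beta\|M\|_F^2$ for a sample $x$. This bound also holds in linear models with bounded covariance and independent centered noises of bounded kurtosis. For those models, the theorems hold for testing whether partial covariances vanish, with $\mathcal I$ defined by (1).

## 4 The Sample Complexity of Discovery over Clusters

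We now show that Algorithm 1 is optimal, even for learning one edge of the skeleton.

**Theorem 4.1 (Lower Bound).** *There is $c>0$, depending only on $\kappa$, such that for all integers $b,k\ge1$ and all $0<\varepsilon\le c\rho^{2k}/k$,*

$$m^*\ge c\big(b^{1-1/k}+1/\varepsilon\big).$$

*The same number of samples is needed to decide whether two given clusters are adjacent. This remains true if the distribution is promised to be $\varepsilon$-separated and faithful to a DAG over the variables for which the partition is admissible.*

Because the constants do not depend on $k$, the two bounds also apply when $\varepsilon$ shrinks with $b$.

**Corollary 4.2.** *Fix $n$ and $\kappa$, and let $b\to\infty$ with $\varepsilon=\varepsilon(b)\le1$.*

1. *$m^*=o(b)$ if and only if $\varepsilon=b^{-o(1)}$.*
2. *If $\varepsilon\le e^{-\sqrt{\log b}}$, then $m^*=\Theta(b^{1-1/k}+1/\varepsilon)$, where $k$ is the positive real solution of $\rho^{2k}/k=\varepsilon$.*

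For fixed $\varepsilon$, Theorems 3.2 and 4.1 locate $k$ up to an additive constant. The comparison inequality also gives the exact order of growth.

**Theorem 4.3 (Exact Exponents).** *Fix $n$ and $\kappa$. There are thresholds $\varepsilon_2\ge\varepsilon_3\ge\cdots>0$ with $\varepsilon_L=\Theta(\rho^L/L)$ such that, for fixed $\varepsilon$ and $b\to\infty$,*

$$m^*=\Theta\big(b^{1-2/L}\big)\qquad\text{whenever }L\ge3\text{ and }\varepsilon_L<\varepsilon<\varepsilon_{L-1}.$$

*For $\varepsilon>\varepsilon_2$, we have $m^*=\Theta(1)$.*

The threshold $\varepsilon_L$ is the strongest dependence per variable that walk moments of length at most $L$ cannot separate from independence. Away from the thresholds, the only possible exponents are $0,\frac13,\frac12,\frac35,\frac23,\dots$. Infinitely many of them occur, since the thresholds are positive and tend to zero.

**Remark 4.4.** *Some condition on the small eigenvalues is necessary. If the assumption $\Sigma\succeq I$ is weakened to $\Sigma\succ0$, then for even $b$ no procedure is $0.07$-accurate from $b/2$ samples.*

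## 5 Conclusions

For well-conditioned Gaussian systems, clustering lowers the statistical dimension of causal discovery from $b$ to $b^{1-1/k}$, where $k$ grows logarithmically with the inverse dependence strength. The gain requires no sparsity and is unaffected by latent confounding. It disappears when dependences per variable are polynomially small in $b$.

Our test requires known spectral bounds, and its constants may be large. We have not evaluated it empirically. We do not claim that the factor $n^2$ or the exponent for unequal sizes is optimal, and we do not reduce the number of queries. The hard instances are dense in the observed coordinates, so sparse systems can be easier. Finally, our results concern the information available to discovery algorithms and do not address the completeness of their orientation rules.

## A Background and Supporting Results

We use four standard facts. The first is a Gaussian integral.

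**Fact A.1.** For real symmetric $A$ with $\|A\|<1$, let $\ell_A$ be the likelihood ratio of $N(0,I+A)^{\otimes h}$ to $N(0,I)^{\otimes h}$. Under the latter law, $\mathbb E[\ell_A\ell_B]=\det(I-AB)^{-h/2}$.

**Fact A.2** ([12]; [9, Chapter XIII]). Let $\mathcal D$ be the set of complex symmetric $m\times m$ matrices with $\|U\|<1$, and let $\nu>m$. Equip $\mathcal D$ with the probability density proportional to $\det(I-UU^*)^{\nu-m-1}$. The space of square-integrable holomorphic functions has reproducing kernel $\det(I-UV^*)^{-\nu}$.

**Fact A.3** (see [5]). Suppose a probability density on a convex subset of Euclidean space is proportional to $e^{-\alpha|u|^2-\varphi(u)}$, with $\varphi$ convex. Every real 1-Lipschitz function $F$ satisfies $\Pr(|F-\mathbb EF|\ge s)\le2e^{-\alpha s^2}$.

**Fact A.4** ([20, Theorem 3.2]). In a linear Gaussian DAG model, the unfaithful parameters have Lebesgue measure zero.

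## B Proofs

### B.1 Walk Moments

*Proof of Lemma 2.2.* For $x\sim N(0,\Sigma)$ we have $\operatorname{Var}(x^\top Mx)\le\beta\|M\|_F^2$ with $\beta=2\kappa^2$. The errors $E_i=S_i-\Sigma$, viewed as vectors, are therefore independent and centered, with covariance at most $(\beta/s)I$. Taking tensor products shows that every $j$-linear form $T$ satisfies

$$\mathbb E\,|T(E_1,\dots,E_j)|^2\le(\beta/s)^j\|T\|_2^2,\tag{2}$$

where $\|T\|_2^2$ is the sum of its squared coefficients.

Expand the estimate using $S_i/v-I=A+E_i/v$. Terms involving different sets of errors are uncorrelated. A term with $j$ errors has the form $v^{-j}\operatorname{tr}(B_1E_{i_1}\cdots B_jE_{i_j})$, and its squared coefficient norm is at most $\prod_h\|B_h\|_F^2$. Each $B_h$ has norm at most one and contains a cluster projection, so $\|B_h\|_F^2\le b$. One of them has rank at most $b_w$. Now apply (2). □

*Proof of Theorem 2.3.* Put $\delta=\sum_j(nt)^j\Delta_j$. We may assume $\delta\le1$. Taking $C\ge3$ in the hypothesis ensures $d\ge9m$. Rescale so that the padding has variance one and $\Gamma=I+A$, $\Gamma'=I+A'$, with $\|A\|,\|A'\|\le\theta$.

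**Step 1: the quotient of Laplace transforms.** For $U=(U_1,\dots,U_n)\in\mathcal D^n$, write $\mathbf U=\sum_iP_i\otimes U_i$ and $\mathbf A=A\otimes I_m$. Since $\|\mathbf{AU}\|\le\theta<1$, the power series of the logarithm defines a bounded holomorphic function

$$
\begin{aligned}
g(U)&=\tfrac12\log\det(I+\mathbf{AU})-\tfrac12\log\det(I+\mathbf A'\mathbf U)\\
&=\sum_{j\ge1}\frac{(-1)^{j+1}}{2j}\sum_{|w|=j}\big(W_w(\Gamma)-W_w(\Gamma')\big)\operatorname{tr}(U_{w_1}\cdots U_{w_j}).
\end{aligned}\tag{3}
$$

Let $\Theta_i$ be real positive semidefinite matrices, and set $U_i=\Theta_i(I+\Theta_i)^{-1}$. Gaussian integration gives

$$\mathbb E_Q\,e^{-\frac12\sum_i\operatorname{tr}\Theta_iK_i}=\det(I+\mathbf{AU})^{-1/2}\prod_i\det(I+\Theta_i)^{-(r+d)/2}.$$

The Laplace transform of $Q'$ is thus $e^{g(U)}$ times that of $Q$.

**Step 2: reweighting the padding.** We use the classical correspondence between Wishart laws and weighted Bergman spaces [9]. Let $H_i$ be the Gram matrix of the padding in cluster $i$. For the real tuples $U$ of Step 1, define

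$$\ell_U=\prod_i\det(I+\Theta_i)^{d/2}e^{-\frac12\operatorname{tr}\Theta_iH_i}.$$

This is the likelihood ratio for giving the $m$ observations of each padding variable in cluster $i$ the covariance $I-U_i$. By Fact A.1,

$$\mathbb E[\ell_U\ell_V]=\prod_i\det(I-U_iV_i)^{-d/2}.$$

Let $\mu$ be the $n$-fold product of the measure in Fact A.2, with $\nu=d/2$. Its kernel functions $k_U$ have the same inner products. Hence $k_U\mapsto\ell_U$ extends to an isometry $J$ between the closed spans. Let $\Pi$ be the orthogonal projection onto the closed span of these $k_U$, and put $\psi=1+J\Pi(e^g-1)$. The reproducing property gives $\mathbb E[\psi\ell_U]=e^{g(U)}$.

Weight the data of the first model by $\psi$, which is a function of the padding alone. This multiplies the Laplace transform of the Gram matrices by $e^{g(U)}$. Laplace transforms determine finite complex measures on a product of positive semidefinite cones, so the reweighted law of the Gram matrices is $Q'$. Consequently,

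$$\operatorname{TV}(Q,Q')\le\mathbb E|\psi-1|\le\|e^g-1\|_{L^2(\mu)}.\tag{4}$$

**Step 3: concentration of $\mu$.** We have

$$-\log\det(I-U_iU_i^*)=\|U_i\|_F^2+\sum_{p\ge2}\frac{\operatorname{tr}(U_iU_i^*)^p}p,$$

and every term is convex. Since $d/2-m-1\ge d/4$, Fact A.3 applies to $\mu$ with $\alpha=d/4$. For unit vectors $x,y$, the function $\operatorname{Re}x^*U_iy$ is centered and 1-Lipschitz. A union bound over nets of size $e^{O(m)}$ gives $\mathbb E\max_i\|U_i\|\le C_0\sqrt{m/d}$.

Let $\mathcal B_t=\{U:\max_i\|U_i\|\le t\}$, and let $h(U)$ be the Frobenius distance from $U$ to $\mathcal B_{t/2}$. If $t\ge4C_0\sqrt{m/d}$, then $h=0$ with probability at least $1/2$. As $h$ is 1-Lipschitz, it follows that

$$\mathbb E\,e^{c_0dh^2}\le C,\qquad\mu(U\notin\mathcal B_t)\le\mu(h\ge t/2)\le Ce^{-cdt^2}.\tag{5}$$

**Step 4: splitting $g$.** Let $U^\circ$ be the Euclidean projection of $U$ onto $\mathcal B_t$. It clips singular values at $t$, and it preserves symmetry by the Takagi factorization. Write $g=g_1+g_{\ge2}$, where $g_1$ is the linear part of (3), and set

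$$G=g_1(U)+g_{\ge2}(U^\circ),\qquad R=g_{\ge2}(U)-g_{\ge2}(U^\circ).$$

On $\mathcal B_t$, a trace of length $j$ in (3) has Lipschitz constant at most $j\sqrt m\,t^{j-1}$. For $j=1$ this holds everywhere. The projection is 1-Lipschitz, so $G$ has Lipschitz constant at most $\sqrt m\,\delta/t\le\delta\sqrt d$. Multiplication by a unit complex number preserves $\mu$ and commutes with the projection. Every term of (3) has positive degree, so $\mathbb EG=0$. Fact A.3, applied to the real and imaginary parts of $G$, now gives

$$\mathbb E|e^G-1|^2\le C\delta^2,\qquad\mathbb E|e^G|^8\le C.\tag{6}$$

To bound $R$, put $V=U-U^\circ$, regarded as a block diagonal matrix, and consider the function $\log\det(I+\mathbf{AU})-\operatorname{tr}\mathbf{AU}$. Its derivative at $U^\circ$ in direction $V$ is

$$\operatorname{tr}\big[\big((I+\mathbf{AU}^\circ)^{-1}-I\big)\mathbf{AV}\big],$$

which has modulus at most $Crt\|V\|_1$. Along the segment from $U^\circ$ to $U$, its second derivative has the form $-\operatorname{tr}[((I+\mathbf{AU})^{-1}\mathbf{AV})^2]$, with modulus at most $Cr\|V\|_F^2$. The same bounds hold for $A'$. Summing over the singular values $\sigma$ of all the $U_i$, we obtain

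$$|R|\le Cr\sum_\sigma\big[t(\sigma-t)_++(\sigma-t)_+^2\big]\le Cr\sum_\sigma(\sigma-t/2)_+^2=Crh^2.$$

If $r\le cd$ with $c$ small, (5) gives $\mathbb E|e^R-1|^8\le C$. Since $R$ vanishes on $\mathcal B_t$, Hölder's inequality yields

$$\mathbb E|e^g-e^G|^2\le(\mathbb E|e^G|^8)^{1/4}\,(\mathbb E|e^R-1|^8)^{1/4}\,\mu(U\notin\mathcal B_t)^{1/2}\le Ce^{-cdt^2}.$$

Combining this with (4) and (6) proves the theorem. □

*Proof of Lemma 2.4.* The adjacency eigenvalues of a path lie in $(-2,2)$, which gives the spectral bounds.

Deleting $Y$ from the two diagrams leaves isomorphic cluster-labeled graphs, and so does deleting $X$. A word that omits $\mathbf X$ or $\mathbf Y$ therefore has equal moments. A word of length less than $2k$ that contains both has moment zero in both diagrams.

In $G_0$, the variables $X$ and $Y$ lie in independent components, so $\mathcal I(\Gamma_0)=0$. For $G_1$, the $k\times k$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $\theta/2$ has determinant $(\theta/2)^k(\rho^{-k-1}-\rho^{k+1})/(\rho^{-1}-\rho)$. By the cofactor formula, the partial correlation $\gamma$ of $X$ and $Y$ given $\mathbf Z$ satisfies

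$$|\gamma|=\frac{\rho^{-1}-\rho}{\rho^{-k-1}-\rho^{k+1}}\ge(1-\rho^2)\rho^k.$$

Finally, $\mathcal I(\Gamma_1)=-\frac12\log(1-\gamma^2)\ge\gamma^2/2$. □

### B.2 Upper Bounds

Independence of the batches gives $\mathbb E\widehat{\mathcal I}=f_L(\Sigma)$. We bound the bias and the variance separately.

**Lemma B.1.** *For equal cluster sizes,*

$$|f_L(\Sigma)-\mathcal I(\Sigma)|\le\frac{4(n-1)b\,\rho^{L+1}}{(L+1)(1-\rho)}.$$

*For arbitrary sizes, the left side is at most $5\min(|\mathbf X|,|\mathbf Y|)\,\rho^{L+1}/(1-\rho)$.*

*Proof.* For $\lambda=v(1+\theta\cos\phi)$ we have $\lambda=v\,|1+\rho e^{i\phi}|^2/(1+\rho^2)$. Expanding the logarithm shows that $q_\infty=\log$ on $[1,\kappa]$. The error $e_L=\log-q_L$ therefore satisfies

$$\sup|e_L|\le\frac{2\rho^{L+1}}{(L+1)(1-\rho)}.$$

The four matrices in (1) have at most $4(n-1)b$ eigenvalues in total, which proves the first bound.

Since $T_j$ has total variation $2j$ on $[-1,1]$, the total variation of $e_L$ is at most $4\rho^{L+1}/(1-\rho)$. By eigenvalue interlacing, deleting one variable from $\mathbf B$ changes $\operatorname{tr}e_L(\Sigma_{\mathbf B})$ by at most this variation plus $\sup|e_L|$. Assume $|\mathbf X|\le|\mathbf Y|$, and delete the variables of $\mathbf X$ one at a time from $\mathbf{XZ}$ and from $\mathbf{XYZ}$. This proves the second bound. □

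**Lemma B.2.** *For equal cluster sizes, if $\widehat{\mathcal I}$ uses $m=sL$ samples, then*

$$\operatorname{Var}\widehat{\mathcal I}\le\frac{C(\mathcal I+nbL^2\rho^{2L})}m+\sum_{j=2}^L\Big(\frac{C(nb+j)}m\Big)^j,$$

*where $C$ depends only on $\kappa$.*

*Proof.* The statistic is symmetric in $S_1,\dots,S_L$, affine in each of them, and equal to $f_L(S)$ when they all equal $S$. These properties determine it uniquely. Writing $(L)_j=L!/(L-j)!$, Taylor's formula therefore gives

$$\widehat{\mathcal I}=\sum_{J\subseteq[L]}\frac{D^{|J|}f_L(\Sigma)[E_i:i\in J]}{(L)_{|J|}}.$$

The terms are uncorrelated, so (2) yields

$$\operatorname{Var}\widehat{\mathcal I}\le\sum_{j=1}^L\frac{(\beta/s)^j\,\|D^jf_L\|_2^2}{j!\,(L)_j}.\tag{7}$$

**Terms with $j\ge2$.** Consider one of the four traces in $f_L$, with matrix $\Sigma_{\mathbf B}$ of size $N\le nb$. Use the contour $z=v\big(1+\theta(\zeta+\zeta^{-1})/2\big)$ with $|\zeta|=\rho^{-1/2}$. On it, the resolvent $R=(zI-\Sigma_{\mathbf B})^{-1}$ satisfies $\|R\|\le C$. Also $|q_L'|\le C$ uniformly in $L$, because $|T_j'|\le j^2\rho^{-j/2}$ on the corresponding ellipse. Repeated differentiation of the resolvent gives

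$$D^j\operatorname{tr}q_L[E_1,\dots,E_j]=\frac1{2\pi i}\oint q_L'(z)\sum_\pi\operatorname{tr}\big(RE_1RE_{\pi(1)}\cdots RE_{\pi^{j-1}(1)}\big)\,dz,$$

where $\pi$ ranges over the $(j-1)!$ cyclic permutations of $[j]$.

The inner product of the coefficient tensors for $\pi$ and $\pi'$ is a product of traces of powers of $R^*R$, with one trace for each cycle of $\pi^{-1}\pi'$. Its modulus is at most $C^jN^{\operatorname{cyc}(\pi^{-1}\pi')}$. The sum of $N^{\operatorname{cyc}(\cdot)}$ over all permutations of $[j]$ is $N(N+1)\cdots(N+j-1)$. It follows that

$$\|D^jf_L\|_2^2\le C^j\,j!\,(nb+j)^j.$$

Since $(L)_j\ge(L/e)^j$, the terms of (7) with $j\ge2$ are bounded as claimed.

**The term with $j=1$.** On $[1,\kappa]$ we have $|q_L'(\lambda)-1/\lambda|\le CL\rho^L$, so $\|\nabla f_L-\nabla\mathcal I\|_F^2\le CnbL^2\rho^{2L}$. By (1), $\|\nabla\mathcal I\|\le2$, and $|D^2\mathcal I[E,E]|\le8\|E\|_F^2$ at all matrices $S\succeq I/2$. Mutual information is nonnegative, so

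$$0\le\mathcal I\big(\Sigma-\tfrac18\nabla\mathcal I\big)\le\mathcal I(\Sigma)-\tfrac1{16}\|\nabla\mathcal I\|_F^2.$$

Thus $\|\nabla\mathcal I\|_F^2\le16\,\mathcal I$, which gives the first term. □

*Proof of Theorem 3.2.* The claimed sample bound increases with $k$, so take the least $k$ satisfying the hypothesis, and put $L=2k$. Minimality and $\varepsilon\le1$ give $k^4\varepsilon\le Cn$. The hypothesis gives $\rho^L\le k\varepsilon/n$ and $\varepsilon\ge(\rho^2/2)^k$. By Lemma B.1, the bias is at most $\varepsilon b/4$.

Let $M=b^{1-1/k}+1/\varepsilon$. Give each group $m$ samples, where $m$ is the least multiple of $L$ above $KnM$ and $K$ is a large constant. Since $L\le Cn/\varepsilon$, we have $m=O(nM)$.

Because $nbL^2\rho^{2L}\le C\varepsilon b$ and $1/m\le\varepsilon/K$, the first term of Lemma B.2 is at most $(C/K)\,\varepsilon b\,(\mathcal I+\varepsilon b)$. The $j$th term is at most

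$$(C/K)^j\big[(b/M)^j+(j\varepsilon/n)^j\big].$$

The inequality $(b/M)^j\le(2/\rho^2)^j(\varepsilon b)^2$ holds at $j=2$ because $M\ge1/\varepsilon$. It holds at $j=2k$ because $(b/M)^{2k}\le b^2$. Both sides are log-linear in $j$, so it holds in between. Moreover, $(j\varepsilon/n)^j\le C^j\varepsilon^2$ because $L\varepsilon/n\le C$. For large $K$, summing gives

$$\operatorname{Var}\widehat{\mathcal I}\le(C/K)\,\varepsilon b\,(\mathcal I+\varepsilon b).$$

If $\mathcal I=0$ or $\mathcal I\ge\varepsilon b$, a group errs only when its statistic deviates from its mean by at least $\max(\mathcal I,\varepsilon b)/4$. By Chebyshev's inequality, this has probability at most $1/4$ once $K$ is large. The median of $O(n)$ groups is then correct on all of the at most $n^22^n$ relevant queries with probability at least $2/3$.

For the running time, let $F_J$ be the sum of the products of the matrices $(S_i)_{\mathbf B}$, $i\in J$, over all orders. Then $F_J=\sum_{i\in J}F_{J\setminus\{i\}}(S_i)_{\mathbf B}$, as in color-coding [1]. Computing all $F_J$ takes $O(L2^L)$ matrix products, and $L=O_\kappa(\log(n/\varepsilon))$. □

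*Proof of Theorem 3.3.* Let $a=\min(|\mathbf X|,|\mathbf Y|)$. By Lemma B.1, the bias is at most $\varepsilon a/4$. Expand $f_L$ in walk moments. The signs in (1) cancel the constant term and every word that omits $\mathbf X$ or $\mathbf Y$. Hence $\widehat{\mathcal I}$ is a fixed linear combination of the estimates of Lemma 2.2, for words with $b_w\le a$.

With $s\ge Kb^{1-1/L}$, we have $b^{j-1}s^{-j}\le K^{-j}$ for all $j\le L$. The variance is then at most $Ca/K\le Ca^2/K$. Chebyshev's inequality and the median argument finish the proof. □

### B.3 Lower Bounds

*Proof of Theorem 4.1.* We construct two families of models, with $\mathbf X,\mathbf Y$ nonadjacent in the first and adjacent in the second, whose mixtures are at total variation distance less than $1/3$. No procedure can succeed on both with probability $2/3$. Unspecified variables are independent $N(0,v)$. Take the largest $k$ satisfying the hypothesis, and put $c_1=\theta^2/8$.

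**Case 1: $\varepsilon b\ge c_1$.** Let $r=\lfloor c_2b\rfloor$ and $d=b-r$, where $c_2\le1/2$ is small enough for Theorem 2.3 with three clusters. Since $k\le c/\varepsilon\le cb/c_1$, we have $r\ge4k$ when $c$ is small.

In model $i\in\{0,1\}$, place $\lfloor r/(4k)\rfloor$ independent copies of the system $\Gamma_i$ of Lemma 2.4. In both models, also place $\lfloor r/2\rfloor$ independent chains $X\to Z\to Y$, with variances $v$ and correlation $\theta/3$ along each edge. This uses at most $r$ variables per cluster, and the spectra lie in $(1,\kappa)$.

Information adds over independent subsystems. The query $(\mathbf X,\mathbf Y,\mathbf Z)$ has information zero in model 0 and at least $c'b\rho^{2k}/k$ in model 1. The chains give the other five queries on these three clusters information at least $c'b$ in both models. For small $c$, every nonzero information thus exceeds $\varepsilon b$.

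Rotate each cluster uniformly at random, and apply Theorem 2.3 with $t^2=Km/d$. Here $\Delta_j=0$ for $j<2k$, and $\Delta_j\le2r$ for all $j$. When $3t\le1/2$, the distance between the mixtures is at most

$$Cb\,(18Km/b)^k+Ce^{-c'K}.$$

Choose $K$ large and then $c_3$ small. The distance is below $1/3$ for all $m\le c_3b^{1-1/k}$, and neither choice depends on $k$. Maximality of $k$ bounds $\varepsilon^{1/k}$ below by a positive constant. Therefore $b^{1-1/k}\ge(c_1/\varepsilon)^{1-1/k}\ge c''/\varepsilon$, which accounts for the second term of the bound.

**Case 2: $\varepsilon b<c_1$.** Here $1/\varepsilon\ge b$, so it suffices to prove a lower bound of order $1/\varepsilon$. We use a rank-one mixture as in [19]. Compare $vI$ with $v\big(I+a(xy^\top+yx^\top)\big)$, where $a^2=4\varepsilon b<\theta^2/2$ and $x,y$ are independent uniform vectors in $\{\pm b^{-1/2}\}^b$, supported on $\mathbf X$ and $\mathbf Y$ respectively. The second model has information at least $2\varepsilon b$ between these clusters, and its spectrum lies in $(1,\kappa)$.

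Let $\xi=\langle x,x'\rangle$ and $\zeta=\langle y,y'\rangle$ for independent copies $x',y'$. For $8m\varepsilon<1$, Fact A.1 and the sub-Gaussian bound for random signs give

$$1+\chi^2=\mathbb E(1-a^2\xi\zeta)^{-m}\le\mathbb E\,e^{ma^2(\xi^2+\zeta^2)}\le(1-8m\varepsilon)^{-1}.$$

The distance is therefore below $1/3$ when $m\le1/(100\varepsilon)$.

**Faithfulness.** In Case 1, consider the DAG that orders the variables within each of $\mathbf X,\mathbf Z,\mathbf Y$ completely and contains all edges from $\mathbf X$ to $\mathbf Z$ and from $\mathbf Z$ to $\mathbf Y$. Every rotation of model 0 is Markov to this DAG. Every rotation of model 1 is Markov to it once all edges from $\mathbf X$ to $\mathbf Y$ are added. In Case 2, use the empty DAG and a complete DAG on $\mathbf X\cup\mathbf Y$ that places $\mathbf X$ first.

The partition is admissible for each of these DAGs, and each DAG implies all cluster-level independences of its model. By Fact A.4, every model above is a limit of models faithful to its DAG. The spectral and information inequalities are strict, so nearby faithful models satisfy the promise and have the same adjacencies. The success probability of a fixed procedure is continuous in $\Sigma$. A guarantee under the promise therefore extends to the models above. □

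*Proof of Corollary 4.2.* If $\log(1/\varepsilon)=o(\log b)$, Theorem 3.2 applies with $k=o(\log b)$, and both terms of its bound are $o(b)$. Otherwise, $\varepsilon\le b^{-a}$ along a subsequence for some $a>0$. Along that subsequence, Theorem 4.1 applies with $k\ge a'\log b$ and gives $m^*\ge ce^{-1/a'}b$.

For the second statement, the two theorems apply with integers $k+O(1)$. Replacing $k$ by such an integer changes $b^{1-1/k}$ by a factor $\exp(O(\log b/k^2))$. This factor is bounded because $k\ge c\sqrt{\log b}$. □

*Proof of Remark 4.4.* Let $S,S',N_1,N_2$ be independent standard normal vectors of length $b/2$. Let the first halves of $\mathbf X$ and $\mathbf Y$ be $S+N_1$ and $S+N_2$. Let the first half of $\mathbf Z$ be $\eta S$ in one model and $\eta S'$ in the other. All remaining variables are independent standard normals, and a common rescaling enforces $\Sigma\preceq\kappa I$. The two informations are $0$ and $\frac b4\log\frac43>0.07b$.

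For $m\le b/2$, the Gram matrix of the second half of $\mathbf Z$ has a density and is independent of everything else. The first half shifts it by a matrix that tends to zero with $\eta$. Translation is continuous in $L^1$, so the joint laws of the Gram matrices in the two models converge in total variation to a common limit as $\eta\to0$. Rotating the clusters at random completes the proof. □

### B.4 Exact Exponents

*Proof of Theorem 4.3.* Fix the query in which $\mathbf Z$ contains all clusters other than $\mathbf X$ and $\mathbf Y$. Any other query reduces to it by relabeling and replacing the unused clusters with independent $N(0,v)$ variables. Since $n$ is fixed, it suffices to analyze this query.

A *model* is a covariance matrix with spectrum in $[1,\kappa]$ and any common cluster size $r$. Its *profile* is $\tau(\Sigma)=(W_w(\Sigma)/r)_{|w|\le L}$. Let $\mathcal N$ be the convex hull of the profiles of *null* models, meaning those with $\mathcal I=0$. Let $\mathcal A(\varepsilon)$ be the convex hull of the profiles of models with $\mathcal I\ge\varepsilon r$. Define

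$$\varepsilon_L=\sup\{\varepsilon\ge0:\operatorname{dist}(\mathcal N,\mathcal A(\varepsilon))=0\}.$$

This sequence is nonincreasing. By Lemma B.1, $\mathcal I/r$ is within $C\rho^L/L$ of a linear function of the profile, so $\varepsilon_L\le2C\rho^L/L$. Lemma 2.4 with $k=\lfloor L/2\rfloor+1$, padded to cluster size $2k$, gives $\varepsilon_L\ge c\rho^L/L$.

If $\varepsilon>\varepsilon_L$, it suffices to estimate the profile to within a third of the positive distance between $\mathcal N$ and $\mathcal A(\varepsilon)$. Lemma 2.2 gives $m^*=O(b^{1-2/L})$. It remains to show that $\varepsilon<\varepsilon_L$ implies $m^*=\Omega(b^{1-2/(L+1)})$.

**Step 1: every profile lies in the affine hull of $\mathcal N$.** Let $\lambda$ be an affine function that vanishes on $\mathcal N$. For each cluster size, null covariance matrices are parametrized by their blocks other than $\Sigma_{\mathbf X,\mathbf Y}$, through

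$$\Sigma_{\mathbf X,\mathbf Y}=\Sigma_{\mathbf X,\mathbf Z}\Sigma_{\mathbf Z}^{-1}\Sigma_{\mathbf Z,\mathbf Y}.$$

In these parameters, $\lambda\circ\tau$ is a rational function that vanishes near $vI$. It therefore vanishes on all positive definite null matrices, whatever their spectrum, and on their limits. The zero matrix is one such limit.

Now take any model $\Sigma$ of cluster size $r$. Append the variables $\eta\mathbf X$ to one cluster of $\mathbf Z$, and then add independent noise of variance $\eta^2$ to each variable of $\mathbf X$. Append $r$ independent variables of variance $\eta^2$ to every other cluster. The result is positive definite and null, and it tends to $\Sigma\oplus0$ as $\eta\to0$. The limit has profile $\frac12\tau(\Sigma)+\frac12\tau(0)$. Hence $\lambda(\tau(\Sigma))=0$.

**Step 2: exact matching.** Choose $\varepsilon'\in(\varepsilon,\varepsilon_L)$ and $\eta\in(0,1)$ with $(1-\eta)^2\varepsilon'>\varepsilon$. Let $z_0$ lie in the relative interior of $\mathcal N$. There are points $a\in\mathcal A(\varepsilon')$ and $z\in\mathcal N$ arbitrarily close to each other. By Step 1, we may take them so close that

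$$z_1=z_0+\frac{1-\eta}\eta\,(a-z)\in\mathcal N.$$

Then

$$(1-\eta)z+\eta z_1=(1-\eta)a+\eta z_0.\tag{8}$$

The left side is a finite convex combination of profiles of null models. The right side is a finite convex combination of profiles of models whose average information per variable is at least $(1-\eta)\varepsilon'$.

**Step 3: indistinguishability.** For large $b$, let $d=\lfloor\eta b\rfloor$. Fix an integer $p$, independent of $b$, such that $r=\lfloor(b-d)/p\rfloor$ meets the size condition of Theorem 2.3. Realize the two sides of (8) by models $\Gamma,\Gamma'$ of cluster size $r$. To do so, take direct sums of the finitely many models involved, round their multiplicities down, and fill the remaining $O(1)$ places with independent $N(0,v)$ variables. Then

$$\mathcal I(\Gamma)=0,\qquad\mathcal I(\Gamma')\ge(1-\eta)\varepsilon'r-O(1),\qquad\Delta_j=O(1)\ \text{ for }j\le L.$$

For $0\le i\le p$, let $\Sigma^{(i)}$ consist of $i$ copies of $\Gamma'$ and $p-i$ copies of $\Gamma$, padded to cluster size $b$. The model $\Sigma^{(0)}$ is null, and for large $b$,

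$$\mathcal I(\Sigma^{(p)})\ge(1-\eta)^2\varepsilon'b-O(1)\ge\varepsilon b.$$

Consecutive models differ in one copy and share at least $d$ padding variables per cluster. Their other variables add a common independent summand to the Gram matrices, which cannot increase total variation.

Apply Theorem 2.3 to each consecutive pair with $t^2=Km/d$, using $\Delta_j\le2b$ for $j>L$. When $nt\le1/2$, the randomly rotated versions of $\Sigma^{(0)}$ and $\Sigma^{(p)}$ are at distance at most

$$Cp\,\big(t+b(nt)^{L+1}+e^{-cK}\big).$$

Choose $K$ large and then $c'$ small. For large $b$, this is below $1/3$ whenever $m\le c'b^{1-2/(L+1)}$. □
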